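# Graph Clustering With Missing Data: A Short Self-Contained Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Vinayak, Oymak and Hassibi gave explicit conditions for two convex programs to recover the clusters of a partially observed Stochastic Block Model, and explicit conditions for the first program to fail. We give a short proof of both of their theorems, with a larger success region. Failure follows by exhibiting two competing matrices. Success, including uniqueness, follows from one inequality that serves both programs. The explicit thresholds depend on a spectral norm bound with the sharp constant 2, which the original proof takes from random matrix theory. We prove this bound directly, by expanding one square. Apart from linear algebra and elementary probability, the only result we quote is Hoeffding's inequality.

## 1 Introduction

Suppose that a graph contains disjoint dense clusters, and that only a random subset of its node pairs has been inspected. Convex programs can recover the clusters exactly from such data. Many guarantees of this kind involve unspecified constants. Those of Vinayak, Oymak and Hassibi [1] are explicit, and they allow unequal cluster sizes, unequal densities and nodes that lie in no cluster. This paper gives a simpler proof of their results.

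### 1.1 Clustering by Convex Programs

Let $A^{obs}$ be the partially observed adjacency matrix and let $\lambda>0$. We write $\|\cdot\|_\star$ and $\|\cdot\|$ for the nuclear and spectral norms, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the entrywise norms. The two programs of [1] are the following.

**Simple Convex Program:**

$$\min_{L,S}\ \|L\|_\star+\lambda\|S\|_1 \tag{1.1}$$

subject to $0\le L_{jl}\le 1$ for all $j,l$, and $L_{jl}+S_{jl}=A^{obs}_{jl}$ on the observed entries.

**Improved Convex Program:**

$$\min_{L,S}\ \|L\|_\star+\lambda\|S\|_1 \tag{1.2}$$

subject to $0\le S_{jl}\le L_{jl}\le 1$ for all $j,l$, $L_{jl}=S_{jl}$ whenever $A^{obs}_{jl}=0$, and $\operatorname{sum}(L)\ge|\mathcal R|$. Here $|\mathcal R|$ is the sum of the squared cluster sizes.

### 1.2 Our Contributions

- We prove both theorems of [1], with all their explicit constants, from three short lemmas. The proof needs no optimality conditions, no description of a subdifferential and no separate argument for uniqueness.
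- We obtain the sharp spectral bound, with an exponential tail and for unequal variances, from one second-moment computation (Section 3.3). It uses no counting of walks, no comparison with another random matrix and no concentration theorem for the norm.
- The same proof enlarges the range of $\lambda$ in which each program is guaranteed to succeed (Sections 2.2 and 2.3).

### 1.3 Related Work

The proof in [1] builds on [2, 3]. Failure is derived from the KKT conditions. For success, a dual certificate is constructed. Its norm is bounded by splitting the noise into homogeneous pieces and quoting the norm of a Wigner matrix for each piece. Uniqueness is then proved through a family of auxiliary optimization problems (Lemmas 4.3 and 4.7–4.11 there), and the scheme is repeated for the second program. We keep the certificate of [1, 2]. Our two competing matrices are primal counterparts of the KKT estimates in [1], and the second makes precise an informal remark in its Section 1.1.

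In [4, 5], the authors treat closely related programs and obtain optimality and uniqueness together from an entrywise margin. Our Lemma 3.2 is a form of their argument. Their recovery conditions have unspecified constants, so they do not give the thresholds of [1].

Those thresholds require the constant 2 in the spectral bound. Classically it comes from counting closed walks [6, 7], with Talagrand's inequality supplying the exponential tail [8]. In [9, 10], unequal variances are handled by comparing sums over walks with those of a smaller homogeneous matrix, whose norm is bounded by other means. In particular, [10, Theorem 1.5] gives our Lemma 3.3 for $k\ge\log n$, with an unspecified constant in place of 3. Combining [4, 5] with [10] is the shortest earlier route to the success statements that we know, and it leaves the hardest step inside a citation. Section 3.3 replaces that entire step.

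The idea of letting a random matrix act on vectors of low-degree polynomials, and splitting this action into creation and annihilation parts, is not ours. It is developed in [11] for Gaussian matrices, using Hermite polynomials. In [12], the same space is used for independent entries, with their orthogonal polynomials. Our version uses the splitting (3.5), which needs no basis and treats asymmetric distributions at no extra cost. Inequality (3.4) is a standard consequence of the Efron–Stein decomposition [13]. The exchange in (3.7) is a discrete analogue of the Skorokhod isometry [14].

## 2 Partially Observed Unweighted Graph

### 2.1 Model

**Definition 2.1** (Stochastic Block Model). *Let $\mathcal C_1,\dots,\mathcal C_K\subseteq[n]$ be disjoint clusters of sizes $n_1,\dots,n_K$. They need not cover $[n]$. Pairs of distinct nodes are joined independently, with probability $p_i$ if both nodes lie in $\mathcal C_i$, and with probability $q$ if they share no cluster.*

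**Definition 2.2** (Partial Observation Model). *Each unordered pair is revealed with probability $r\in(0,1]$, independently of everything else. The symmetric matrix $A^{obs}$ records $1$ for a revealed edge, $0$ for a revealed non-edge and $*$ otherwise. Its diagonal may be filled with these symbols in any way.*

Put $\mathcal R=\bigcup_i\mathcal C_i\times\mathcal C_i$, $n_{\min}=\min_i n_i$ and $p_{\min}=\min_i p_i$. Let $L^0$ be the indicator matrix of $\mathcal R$. A program *succeeds* if it has a unique minimizer and that minimizer has $L=L^0$. It *fails* if no minimizer has $L=L^0$.

### 2.2 Results: Simple Convex Program

The statement uses the following quantities.

- The effective densities are $D_i=n_ir(2p_i-1)$, and $D_{\min}=\min_iD_i$.
- The variance of one observation is $\sigma^2(p)=r-r^2(2p-1)^2$, and
$$v=n\sigma^2(q)+\max_i\, n_i\big(\sigma^2(p_i)-\sigma^2(q)\big)_+ . \tag{2.1}$$
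- The thresholds are $\Lambda_{\rm var}^{-1}=2\sqrt v$ and $\Lambda_{\rm fail}^{-1}=\sqrt{rq|\mathcal R^c|/n}$.

**Theorem 1** (Simple Program). *Let $p_{\min}>\frac12>q>0$ and $\epsilon>0$. There are $c_1,c_2>0$, depending only on $\epsilon,r,q,p_{\min}$, for which the following hold.*

1. *If $\lambda\ge(1+\epsilon)\Lambda_{\rm fail}$, Program 1.1 fails with probability at least $1-c_1\exp(-c_2|\mathcal R^c|)$.*
2. *If $D_{\min}\le(1-\epsilon)/\lambda$, it fails with probability at least $1-c_1\exp(-c_2n_{\min}^2)$.*
3. *If $\lambda\le(1-\epsilon)\Lambda_{\rm var}$ and $D_{\min}\ge(1+\epsilon)/\lambda$, it succeeds with probability at least $1-c_1n^2\exp(-c_2n_{\min})$.*

**Discussion:**

1. This contains Theorem 1 of [1]. The threshold $\Lambda_{\rm fail}$ is the same, since $|\mathcal R^c|=n^2-\sum_in_i^2$. In our notation, the success threshold of [1] is
$$\Lambda_{\rm succ}^{-1}=2\sigma(q)\sqrt n+2\max_i\sqrt{n_i\big(\sigma^2(p_i)+\sigma^2(q)\big)} . \tag{2.2}$$
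Subadditivity of the square root gives $\Lambda_{\rm succ}<\Lambda_{\rm var}$. As in [1], $c_1$ and $c_2$ depend on the probabilities. They do not depend on $n$, $K$, the cluster sizes or $\lambda$.
2. The gain matters for large clusters. With three clusters of size $n/3$, $p_i=0.85$, $q=0.1$ and $r=1$, we have $\Lambda_{\rm var}/\Lambda_{\rm succ}\approx1.78$.

### 2.3 Results: Improved Convex Program

The corresponding quantities for Program 1.2 are these.

- The effective densities are $\tilde D_i=n_ir(p_i-q)$, and $\tilde D_{\min}=\min_i\tilde D_i$.
- The variance is $\tilde\sigma^2(p)=r(1-p)(1-r+rp)$.
- The threshold is $\tilde\Lambda_{\rm var}^{-1}=2\sqrt{\tilde v}$, where $\tilde v$ is (2.1) with $\tilde\sigma$ in place of $\sigma$.

**Theorem 2** (Improved Program). *Let $p_{\min}>q>0$ and $\epsilon>0$. If $\lambda\le(1-\epsilon)\tilde\Lambda_{\rm var}$ and $\tilde D_{\min}\ge(1+\epsilon)/\lambda$, Program 1.2 succeeds with probability at least $1-c_1n^2\exp(-c_2n_{\min})$, where $c_1,c_2>0$ depend only on $\epsilon,r,q,p_{\min}$.*

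**Discussion:** The threshold $\tilde\Lambda_{\rm succ}$ of [1] is (2.2) with $\tilde\sigma$ in place of $\sigma$. Hence $\tilde\Lambda_{\rm succ}<\tilde\Lambda_{\rm var}$, and Theorem 2 of [1] follows.

## 3 Proof of Results for Simple Convex Program

We first eliminate $S$. Let $B_{jl}$ be $1$, $-1$ or $0$ according as $A^{obs}_{jl}$ is $1$, $0$ or $*$. For a given $L$, the best $S$ vanishes on the unobserved entries. On the observed entries, $|S_{jl}|=A^{obs}_{jl}-B_{jl}L_{jl}$. Up to an additive constant, Program 1.1 therefore minimizes

$$F_B(L)=\|L\|_\star-\lambda\langle B,L\rangle\qquad\text{over }L\in[0,1]^{n\times n}. \tag{3.1}$$

Let $J_i$ be the indicator matrix of $\mathcal C_i\times\mathcal C_i$. Then $L^0=\sum_iJ_i$ and $\|L^0\|_\star=\operatorname{tr}L^0=\sum_in_i$. Let $P=\sum_iJ_i/n_i$, the orthogonal projection that averages over each cluster.

Theorem 1 rests on three lemmas. The first two are deterministic.

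**Lemma 3.1.** *Let $m$ be the number of off-diagonal positions in $\mathcal R^c$ at which $B$ equals $1$. If $m>n/\lambda^2$, or if $\lambda\langle B,J_i\rangle<n_i$ for some $i$, then $L^0$ does not minimize (3.1).*

**Lemma 3.2.** *Let $B=M+N$ be any real matrix, with $N$ symmetric, and let $\delta>0$. Suppose that*

$$M-P/\lambda\ \text{ is at least }\delta\text{ on }\mathcal R\text{ and at most }-\delta\text{ on }\mathcal R^c, \tag{3.2}$$

$$\|N\|\le1/\lambda\qquad\text{and}\qquad\|PN\|_\infty<\delta/3. \tag{3.3}$$

*Then $L^0$ is the unique minimizer of (3.1).*

**Lemma 3.3.** *Let $G$ be a symmetric $n\times n$ random matrix with zero diagonal. Suppose that its entries above the diagonal are independent, centered and finitely valued, that $|G_{jl}|\le b$, and that $\sum_l\mathbb EG_{jl}^2\le v$ for every $j$. Then, for every integer $k\ge1$,*

$$\mathbb E\|G\|^{2k}\le n\big(2\sqrt v+3b\sqrt k\big)^{2k}.$$

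### 3.1 Proof of Lemma 3.1

Let $H$ be the indicator matrix of the $m$ positions. Then $L^0+H$ is feasible, and $\|H\|_\star\le\sqrt n\,\|H\|_F=\sqrt{nm}$. The matrix $L^0-J_i$ is feasible too. We have

$$F_B(L^0+H)-F_B(L^0)\le\sqrt{nm}-\lambda m,$$

$$F_B(L^0-J_i)-F_B(L^0)=\lambda\langle B,J_i\rangle-n_i .$$

By hypothesis, one of the right-hand sides is negative. ∎

### 3.2 Proof of Lemma 3.2

Let $Y=P+\lambda(I-P)N(I-P)$. Its two summands act on orthogonal subspaces, so $\|Y\|\le1$ and $\|L\|_\star\ge\langle Y,L\rangle$ for every $L$. Equality holds at $L^0$, because $PL^0=L^0$. Hence

$$F_B(L)-F_B(L^0)\ge\lambda\,\langle B-Y/\lambda,\ L^0-L\rangle,$$

where

$$B-Y/\lambda=(M-P/\lambda)+PN+NP-PNP .$$

Each of the last three matrices has entries smaller than $\delta/3$ in absolute value, since transposing and averaging do not increase $\|\cdot\|_\infty$. So $B-Y/\lambda$ is strictly positive on $\mathcal R$ and strictly negative on $\mathcal R^c$. For feasible $L$, the matrix $L^0-L$ is nonnegative on $\mathcal R$ and nonpositive on $\mathcal R^c$. The inner product is therefore positive unless $L=L^0$. ∎

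### 3.3 Proof of Lemma 3.3

We write multiplication by $G$ as $T+T^*$, where $T$ has norm about $\sqrt v$ on polynomials of low degree. This is the source of the constant 2.

Consider the real functions of the variables $G_e$, where $e$ runs over unordered pairs of distinct nodes. They form a finite-dimensional space with inner product $\langle g,h\rangle=\mathbb E[gh]$ and norm $\|\cdot\|_2$. For vectors of such functions, we sum the inner products of the coordinates. Let $\mathbb E_e$ average over $G_e$ alone, and let $\Delta_e=I-\mathbb E_e$. Both are orthogonal projections. Operators that act on different variables commute.

If $h$ is a polynomial of degree at most $k$, then

$$\sum_e\|\Delta_eh\|_2^2=\Big\langle h,\sum_e\Delta_eh\Big\rangle\le k\|h\|_2^2 . \tag{3.4}$$

To see this, write each power of a variable as its mean plus a centered function. Then $h$ becomes a combination of products of $d\le k$ centered functions of distinct variables. The self-adjoint operator $\sum_e\Delta_e$ multiplies such a product by $d$, which gives (3.4).

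**Splitting an entry.** Regard $G_e$ as a multiplication operator. Since $G_e$ is centered, $\mathbb E_eG_e\mathbb E_e=0$. Expanding $(\mathbb E_e+\Delta_e)G_e(\mathbb E_e+\Delta_e)$ therefore gives

$$G_e=T_e+T_e^*,\qquad\text{where}\quad T_e=\Delta_eG_e\big(\mathbb E_e+\tfrac12\Delta_e\big). \tag{3.5}$$

The operator $T_e$ has norm at most $b$, and $T_e=\Delta_eT_e$. Because $G_e$ is independent of $\mathbb E_eh$, we also have

$$\|T_eh\|_2\le(\mathbb EG_e^2)^{1/2}\|h\|_2+\tfrac b2\|\Delta_eh\|_2 . \tag{3.6}$$

For $f=(f_1,\dots,f_n)$, define $(Tf)_a=\sum_{j\ne a}T_{aj}f_j$. As $T_{aj}=T_{ja}$, (3.5) gives $Gf=Tf+T^*f$.

**Expanding the square.** Let the coordinates of $f$ have degree at most $k$. We have

$$\|Tf\|_2^2=\sum_a\sum_{j,l\ne a}\langle T_{aj}f_j,\,T_{al}f_l\rangle .$$

By (3.6), the triangle inequality in $\ell_2$ and (3.4), the terms with $j=l$ sum to at most $(\sqrt v+\frac b2\sqrt k)^2\|f\|_2^2$.

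If $j\ne l$, the pairs $\{a,j\}$ and $\{a,l\}$ differ. Use $T_e=\Delta_eT_e$ on both sides, and move each projection to the opposite side:

$$\langle T_{aj}f_j,\,T_{al}f_l\rangle=\langle T_{aj}\Delta_{al}f_j,\ T_{al}\Delta_{aj}f_l\rangle\le\frac{b^2}2\Big(\|\Delta_{al}f_j\|_2^2+\|\Delta_{aj}f_l\|_2^2\Big). \tag{3.7}$$

Each unordered pair occurs twice among the ordered pairs $(a,l)$. So by (3.4), these terms sum to at most $2b^2k\|f\|_2^2$. Adding the two contributions gives

$$\|Tf\|_2\le\rho\|f\|_2,\qquad\text{where}\quad\rho=\sqrt v+\tfrac32b\sqrt k .$$

**Iterating.** If $f$ has degree less than $k$, then $g=Gf$ has degree at most $k$, and

$$\|g\|_2^2=\langle g,Tf\rangle+\langle Tg,f\rangle\le2\rho\,\|f\|_2\|g\|_2 .$$

Thus $\|Gf\|_2\le2\rho\|f\|_2$. Apply this $k$ times, starting from each standard basis vector $u_j$ of $\mathbb R^n$:

$$\mathbb E\|G\|^{2k}\le\mathbb E\|G^k\|_F^2=\sum_j\|G^ku_j\|_2^2\le n(2\rho)^{2k}.\qquad∎$$

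### 3.4 The Final Step

We use Hoeffding's inequality [15] in the following form. If $X$ is a sum of at most $s$ independent centered variables with values in $[-2,2]$, then $\mathbb P(|X|\ge t)\le2\exp(-t^2/(8s))$ for $t>0$.

Constants in $\Omega(\cdot)$ depend only on $\epsilon,r,q,p_{\min}$. We may assume that $n$ (in part 1) or $n_{\min}$ (in parts 2 and 3) exceeds any given constant of this kind. Otherwise the claim is vacuous once $c_1$ is large enough.

Let $M$ equal $r(2p_i-1)$ on $\mathcal C_i\times\mathcal C_i$ and $r(2q-1)$ on $\mathcal R^c$. The noise $N=B-M$ has the following property.

> **(N)** The matrix $N$ is symmetric and $\|N\|_\infty\le2$. Its entries above the diagonal are independent, centered and finitely valued. The off-diagonal variances in each row sum to at most $v$, and $v=\Omega(n)$.

The last assertion holds because $v\ge n\sigma^2(q)$ and $\sigma^2(q)>0$.

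**Part 1.** If $\mathcal R^c$ is empty, then $\Lambda_{\rm fail}=\infty$ and there is nothing to prove. Otherwise, $m/2$ is binomial with parameter $rq$, with one trial for each unordered off-diagonal pair in $\mathcal R^c$. A diagonal position lies in $\mathcal R^c$ only if its whole row does. Hence, for $n\ge1+1/\epsilon$,

$$\mathbb Em\ge\Big(1-\frac1n\Big)rq|\mathcal R^c|\ge\frac{rq|\mathcal R^c|}{1+\epsilon},\qquad\text{whereas}\qquad\frac n{\lambda^2}\le\frac{rq|\mathcal R^c|}{(1+\epsilon)^2}.$$

By Hoeffding's inequality, $m>n/\lambda^2$ except with probability $2\exp(-\Omega(|\mathcal R^c|))$. Lemma 3.1 then gives failure.

**Part 2.** Choose $i$ with $\lambda D_i\le1-\epsilon$. The quantity $\langle N,J_i\rangle$ is twice a sum of $\binom{n_i}2$ independent centered entries, plus a diagonal contribution of at most $2n_i$. Since $\epsilon n_iD_i=\Omega(n_i^2)$, Hoeffding's inequality gives $\langle N,J_i\rangle\le\epsilon n_iD_i$ except with probability $2\exp(-\Omega(n_i^2))$. As $\langle M,J_i\rangle=n_iD_i$, we get

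$$\lambda\langle B,J_i\rangle\le(1+\epsilon)\lambda n_iD_i\le(1-\epsilon^2)n_i<n_i .$$

Lemma 3.1 again gives failure.

**Part 3.** On $\mathcal C_i\times\mathcal C_i$, the entries of $P/\lambda$ are $1/(\lambda n_i)\le r(2p_i-1)/(1+\epsilon)$. So (3.2) holds with

$$\delta=r\min\Big\{1-2q,\ \frac{\epsilon(2p_{\min}-1)}{1+\epsilon}\Big\}.$$

It remains to check (3.3). For this we use only (N), $\delta=\Omega(1)$ and $\lambda\le(1-\epsilon)/(2\sqrt v)$.

Each entry of $PN$ is either zero or the average of $n_i$ entries from one column of $N$. At most one of these is on the diagonal, and it contributes at most $\delta/6$ in absolute value when $n_{\min}\ge12/\delta$. Hoeffding's inequality and a union bound give

$$\mathbb P\big(\|PN\|_\infty\ge\delta/3\big)\le2n^2\exp(-\delta^2n_{\min}/288). \tag{3.8}$$

Next, let $G$ be the off-diagonal part of $N$, and take $k=\lfloor\epsilon^2v/36\rfloor$. For large $n$ we have $k=\Omega(n)$ and $\|N-G\|\le2\le\frac\epsilon2\sqrt v$. Also $6\sqrt k\le\epsilon\sqrt v$ and $1/\lambda\ge(2+2\epsilon)\sqrt v$. Lemma 3.3 with $b=2$ and Markov's inequality give

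$$\mathbb P\big(\|N\|>1/\lambda\big)\le\mathbb P\Big(\|G\|>\big(2+\tfrac32\epsilon\big)\sqrt v\Big)\le n\left(\frac{2+\epsilon}{2+\frac32\epsilon}\right)^{2k}=n\exp(-\Omega(n)). \tag{3.9}$$

Outside the events in (3.8) and (3.9), Lemma 3.2 gives success. This proves Theorem 1. ∎

## 4 Proof of Results for Improved Convex Program

Let $Z$ be the indicator matrix of the positions where $A^{obs}$ is $0$. For a given $L$, the best $S$ equals $L$ at these positions and vanishes elsewhere. Put

$$\delta=\frac{\epsilon r(p_{\min}-q)}{2(1+\epsilon)},\qquad\theta=r(1-q)-\delta>0,\qquad B=\theta\,\mathbf 1\mathbf 1^T-Z .$$

The objective of Program 1.2 becomes

$$\|L\|_\star+\lambda\langle Z,L\rangle=F_B(L)+\lambda\theta\operatorname{sum}(L).$$

The matrix $L^0$ is feasible, and every feasible $L$ has $\operatorname{sum}(L)\ge|\mathcal R|=\operatorname{sum}(L^0)$. So it suffices to show that $L^0$ is the unique minimizer of (3.1) for this $B$.

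Let $M$ equal $r(p_i-q)-\delta$ on $\mathcal C_i\times\mathcal C_i$ and $-\delta$ on $\mathcal R^c$. It agrees with $\mathbb EB$ off the diagonal. Condition (3.2) holds, because on $\mathcal C_i\times\mathcal C_i$ the entries of $M-P/\lambda$ are

$$r(p_i-q)-\delta-\frac1{\lambda n_i}\ge\frac{\epsilon r(p_i-q)}{1+\epsilon}-\delta\ge\delta .$$

The off-diagonal entries of $N=B-M$ have variance $\tilde\sigma^2(p_i)$ on $\mathcal C_i\times\mathcal C_i$ and $\tilde\sigma^2(q)>0$ on $\mathcal R^c$. Thus (N) holds with $\tilde v$ in place of $v$, and (3.8) and (3.9) apply. Lemma 3.2 completes the proof of Theorem 2. ∎

## References

[1] R. Korlakai Vinayak, S. Oymak and B. Hassibi. Graph clustering with missing data: Convex algorithms and analysis. *NIPS*, 2014.

[2] S. Oymak and B. Hassibi. Finding dense clusters via "low rank + sparse" decomposition. arXiv:1104.5186, 2011.

[3] R. Korlakai Vinayak, S. Oymak and B. Hassibi. Sharp performance bounds for graph clustering via convex optimization. *ICASSP*, 2014.

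[4] Y. Chen, S. Sanghavi and H. Xu. Improved graph clustering. *IEEE Trans. Inform. Theory* 60, 2014.

[5] Y. Chen and J. Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *J. Mach. Learn. Res.* 17, 2016.

[6] Z. Füredi and J. Komlós. The eigenvalues of random symmetric matrices. *Combinatorica* 1, 1981.

[7] V. H. Vu. Spectral norm of random matrices. *Combinatorica* 27, 2007.

[8] N. Alon, M. Krivelevich and V. H. Vu. On the concentration of eigenvalues of random symmetric matrices. *Israel J. Math.* 131, 2002.

[9] A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44, 2016.

[10] R. Latała, R. van Handel and P. Youssef. The dimension-free structure of nonhomogeneous random matrices. *Invent. Math.* 214, 2018. arXiv:1711.00807.

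[11] A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti and R. Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982, 2026.

[12] Two-sided estimates for the spectral norm of matrices with independent entries. arXiv:2612.28522, 2026.

[13] B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.* 9, 1981.

[14] D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd edition. Springer, 2006.

[15] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
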